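\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_h}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}

\begin{document}

\title{\bf Second-Order Spatial Convergence of a Finite Difference Method for the Viscous Burgers' Equation with Nonlinear Neumann Boundary Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh and Kundu introduced a finite difference $\theta$-scheme for the viscous Burgers' equation with cubic Neumann feedback. They gave first-order spatial error estimates for smooth solutions and left open the second order seen in their computations. We prove second order for the same scheme and all positive gains. Let $\lambda_*$ be the decay rate of the linearized closed loop, and let $0\le\alpha<\lambda_*$. Suppose only that the derivative of the initial datum has bounded variation. For small steps $h,k$, the maximum error of the state and the errors of the controllers are $O((h^2+k)t^{-1/2}e^{-\alpha t})$ at all positive time levels. The steps need not be coupled if $\theta>\frac12$. We require $\alpha\nu k^2\le\kappa h^2$ if $\theta=\frac12$, and $2(1-2\theta)\nu k\le\kappa h^2$ if $\theta<\frac12$, where $\nu$ is the viscosity and $\kappa<1$. In this estimate the spatial order, the range of $\alpha$ and the threshold $\kappa=1$ are optimal. If, in addition, the solution is of class $C^{4,3}$ near $t=0$, the error is $O((h^2+|\theta-\frac12|k+k^2)e^{-\alpha t})$ in the discrete $H^1$-norm and for the controllers.
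\end{abstract}

\section{Introduction}
Consider the problem of steering a solution of $y_t-\nu y_{xx}+yy_x=0$ on $(0,1)$, with $\nu>0$, to a constant $w_d\ge0$ through the boundary fluxes. With the feedback laws of \cite{Kr,KP}, the deviation $w=y-w_d$ satisfies
\begin{equation}\label{pde}
\begin{cases}
w_t-\nu w_{xx}+w_dw_x+ww_x=0,& 0<x<1,\ t>0,\\
w_x(0,t)=v_0(t):=g_0(w(0,t)),\quad w_x(1,t)=v_1(t):=g_N(w(1,t)),& t>0,\\
w(x,0)=w_0(x),& 0<x<1.
\end{cases}
\end{equation}
Here $c_0,c_1>0$ are the gains, $b_i=2/(9c_i)$, and
\[
g_0(s)=\frac1\nu\big((c_0+w_d)s+b_0s^3\big),\qquad g_N(s)=-\frac1\nu\big((c_1+w_d)s+b_1s^3\big).
\]

Cubic feedback of this kind is due to Krsti\'c \cite{Kr}. Its $H^1$ theory was developed by Balogh and Krsti\'c \cite{BK}. Kundu and Pani \cite{KP} analyzed a semidiscrete Galerkin method and obtained second-order estimates for the state and the controllers, for compatible data in $H^3$.

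The closest work is that of Singh and Kundu \cite{SK}, who introduced the difference scheme studied here. Their error estimates \cite[Section 4]{SK} are of first order in $h$. They assume $\theta\ge\frac12$, a solution of class $C^{4,3}$ up to $t=0$, and a lower bound on $c_0+w_d$ and $c_1+3w_d$ by a solution-dependent constant. The decay rate is at most $\theta^2\nu/2$. Their computations show second order in $h$, and they ask for an explanation. Both of their test problems violate the boundary conditions at $t=0$, so an explanation has to cover incompatible data. In the later paper \cite{SK2} they obtain optimal orders for a different method, a Galerkin $\theta$-scheme. That analysis uses compatible data in $H^5$ and restrictions on the gains. It gives exponential decay for $\theta>2-\sqrt2$, at rates below $\nu/2$.

Our tools have well-known precedents. A boundary truncation error of lower order need not reduce the global order; see \cite{Gu,Sa}. Nonsmooth data estimates are given in \cite{CLT} for the linear lumped mass method and in \cite{JLTW,CT,Th} for semilinear equations. Estimates on unbounded time intervals are given in \cite{La}. Analyticity in time, singular Gronwall inequalities and maximal regularity in interpolation spaces are treated in \cite{He,Lu}. The weak damping of the Crank--Nicolson method is classical \cite{LR}. Its loss of uniform decay when $h\ll k$ is observed for damped waves in \cite{EK}. The better behavior of its midpoint values, which we also use, appears for the Navier--Stokes equations in \cite{NS}.

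The natural decay rate for \eqref{pde} is the smallest eigenvalue $\lambda_*$ of
\[
-\nu\varphi''+w_d\varphi'=\lambda\varphi,\qquad \nu\varphi'(0)=(c_0+w_d)\varphi(0),\qquad -\nu\varphi'(1)=(c_1+w_d)\varphi(1).
\]
The substitution $\varphi=e^{w_dx/(2\nu)}\zeta$ and the inequality $\int_0^1\zeta^2\le\int_0^1\zeta'^2+\zeta(0)^2+\zeta(1)^2$ give
\begin{equation}\label{lam}
\lambda_*\ge\frac{w_d^2}{4\nu}+\min\Big\{\nu,\ c_0+\frac{w_d}2,\ c_1+\frac{3w_d}2\Big\}.
\end{equation}
Fix $\theta\in[0,1]$, $\alpha\in[0,\lambda_*)$ and $\kappa\in(0,1)$. The only coupling that we impose on the steps is
\begin{equation}\label{mesh}
\begin{cases}
\text{none},&\theta>\frac12,\\
\alpha\nu k^2\le\kappa h^2,&\theta=\frac12,\\
2(1-2\theta)\nu k\le\kappa h^2,&\theta<\frac12.
\end{cases}
\end{equation}
In particular there is no coupling when $\theta=\frac12$ and $\alpha=0$.

For arbitrary gains and sufficiently small steps satisfying \eqref{mesh}, we obtain the following results.
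\begin{itemize}
\item If $w_0'$ has bounded variation, the scheme is uniquely solvable and its solution is $O(e^{-\alpha t_n})$ in $H^1$. The maximum error and the errors of the controllers are $O((h^2+k)t_n^{-1/2}e^{-\alpha t_n})$. No smallness or compatibility of $w_0$ is needed (Theorems \ref{main} and \ref{ctrl}).
\item Under the smoothness hypothesis of \cite{SK}, imposed only near $t=0$, the errors in the discrete $L^2$-, $H^1$- and $L^\infty$-norms and those of the controllers are $O((h^2+|\theta-\frac12|k+k^2)e^{-\alpha t_n})$ (Theorems \ref{smooth} and \ref{ctrl}).
\item In the first estimate, the power $h^2$, the range $\alpha<\lambda_*$ and the threshold $\kappa=1$ are optimal. For $\theta=\frac12$, the term $k$ cannot in general be replaced by $o(k)$ (Section \ref{sec5}).
\end{itemize}

We use the following notation.
\begin{itemize}
\item $\norm\cdot$, $\norm\cdot_\infty$ and $\norm\cdot_m$ are the norms of $L^2$, $L^\infty$ and $H^m$ on $(0,1)$. To treat three norms together we write
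\[
\norm v_{(1/4)}=\norm v,\qquad\norm v_{(1/2)}=\norm v_\infty,\qquad\norm v_{(3/4)}=\norm v_1 .
\]
In the symbol $\norm\cdot_{(\gamma)}$ we always have $\gamma\in\{\frac14,\frac12,\frac34\}$.
\item $\B=\{v\in H^1: v'\text{ has bounded variation}\}$, with $\norm v_\B=\norm v_\infty+\norm{v'}_\infty+\operatorname{Var}(v')$. This space contains $H^2$ and all continuous piecewise $C^2$ functions. We fix $K>0$ and assume $\varrho:=\norm{w_0}_\B\le K$.
\item $C^{4,3}$ means four continuous derivatives in $x$ and three in $t$.
\item The positive constants $C,c,h_0,k_0$ may depend on $\nu,w_d,c_0,c_1,\theta,\alpha,\kappa,K$. They never depend on $h$, $k$ or the time. We assume $h\le h_0\le\frac12$ and $k\le k_0\le1$, and we decrease $h_0,k_0$ finitely many times.
\end{itemize}

Section 2 puts the scheme in variational form and computes its residual. Section 3 contains the regularity and stability results, and Section 4 the error estimates. Section 5 proves optimality and compares the results with the experiments of \cite{SK}.

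\section{Fully Discrete Scheme.}
Let $h=1/N$, $x_j=jh$ and $t_n=nk$ for $n\ge0$. For any sequence put $\delta_t^+V^n=(V^{n+1}-V^n)/k$ and $V^{n+\theta}=\theta V^{n+1}+(1-\theta)V^n$. The scheme of \cite{SK} is
\begin{equation}\label{fd}
\delta_t^+W_j^n-\nu\delta_x^2W_j^{n+\theta}+w_d\delta_xW_j^{n+\theta}+\phi(W^{n+\theta})_j=0,\qquad W_j^0=w_0(x_j),\qquad 0\le j\le N.
\end{equation}
At interior points,
\[
\delta_xV_j=\frac{V_{j+1}-V_{j-1}}{2h},\quad\delta_x^2V_j=\frac{V_{j+1}-2V_j+V_{j-1}}{h^2},\quad\phi(V)_j=\frac{V_{j-1}+V_j+V_{j+1}}3\,\delta_xV_j .
\]
At the end points,
\begin{align*}
\delta_xV_0&=\frac{V_1-V_0}h,&\delta_x^2V_0&=\frac2h\big(\delta_xV_0-g_0(V_0)\big),&\phi(V)_0&=\frac{2V_0+V_1}3\,\delta_xV_0,\\
\delta_xV_N&=\frac{V_N-V_{N-1}}h,&\delta_x^2V_N&=\frac2h\big(g_N(V_N)-\delta_xV_N\big),&\phi(V)_N&=\frac{2V_N+V_{N-1}}3\,\delta_xV_N .
\end{align*}

We identify grid functions with elements of the space $S_h$ of continuous piecewise linear functions. Let $I_h$ be nodal interpolation, which is uniformly bounded on $H^1$. Put
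\[
\ip V\chi=\frac h2V_0\chi_0+h\sum_{j=1}^{N-1}V_j\chi_j+\frac h2V_N\chi_N .
\]
The error formula of the trapezoidal rule on each cell gives
\begin{equation}\label{quad}
\ip V\chi=\int_0^1V\chi+\frac{h^2}6\int_0^1V'\chi',\qquad\norm V^2\le\ip VV\le3\norm V^2\qquad(V,\chi\in S_h).
\end{equation}
Hence our norms are uniformly equivalent on $S_h$ to the usual discrete ones.

Let $\mu_i[\chi]=\chi(i)$ for $i=0,1$. For $u,\chi\in H^1$ define
\[
a(u,\chi)=\int_0^1(\nu u'\chi'+w_du'\chi)+\sum_{i=0}^1(c_i+w_d)u(i)\chi(i),\qquad
F(u)[\chi]=\int_0^1uu'\chi+\sum_{i=0}^1b_iu(i)^3\chi(i).
\]
The weak form of \eqref{pde} is $\int_0^1w_t\chi+a(w,\chi)+F(w)[\chi]=0$. In discrete equations, a functional $f$ is identified with the element of $S_h$ such that $\ip f\chi=f[\chi]$ for all $\chi\in S_h$. For $f\in L^2$ this does not increase the $L^2$-norm. We write $AV$ for $a(V,\cdot)$, and we set $|f|_M=\sup\{|f[\chi]|:\norm\chi_\infty\le1\}$.

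\begin{lemma}
The scheme \eqref{fd} is equivalent to
\begin{equation}\label{sch}
\delta_t^+W^n+AW^{n+\theta}+F(W^{n+\theta})=0,\qquad W^0=I_hw_0 .
\end{equation}
\end{lemma}
\begin{proof}
On $[x_{j-1},x_j]$, the integrals of $VV'$ against the hat functions at $x_{j-1}$ and $x_j$ are
\[
\tfrac16(V_j-V_{j-1})(2V_{j-1}+V_j)\quad\text{and}\quad\tfrac16(V_j-V_{j-1})(V_{j-1}+2V_j).
\]
Adding the contributions to a node gives $h\phi(V)_j$ in the interior and $\frac h2\phi(V)_j$ at the ends. The remaining terms of $a$ and $F$ give $-\nu\delta_x^2V_j+w_d\delta_xV_j$ with the same weights.
\end{proof}
Thus \eqref{fd} is exactly the lumped mass Galerkin method, boundary rows included.

\subsection{Consistency.}
Let $\Phi(s)=w_ds+s^2/2$. For $u\in H^1$ and $\chi\in S_h$ put
\[
R(u)[\chi]=\ip{I_hu}\chi-\int_0^1u\chi,\qquad S(u)[\chi]=\int_0^1\big(\Phi(I_hu)-\Phi(u)\big)'\chi .
\]
We have $\int_0^1(I_hu-u)'\chi'=0$, and $I_hu=u$ at both end points. Consequently
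\begin{equation}\label{cons}
(I_hw)_t+AI_hw+F(I_hw)=R(w_t)+S(w).
\end{equation}
The next lemma shows that the boundary truncation errors are point masses of size $h^2$.

\begin{lemma}\label{Lcons}
\textup{(1)} If $u\in\B$, then $|R(u)|_M\le Ch^2\norm u_\B$. If $u\in H^2$, then
\[
R(u)=R_1(u)+\frac{h^2}6\big(u'(1)\mu_1-u'(0)\mu_0\big),\qquad\norm{R_1(u)}\le Ch^2\norm{u''}.
\]
\textup{(2)} Let $u\in H^3$ and $M_j(u)=h^{-1}\int_{x_{j-1}}^{x_j}(\Phi(I_hu)-\Phi(u))$. Then $S(u)=S_1(u)+M_1(u)\mu_0-M_N(u)\mu_1$, where
\[
\norm{S_1(u)}+|M_1(u)|+|M_N(u)|\le Ch^2\norm u_3(1+\norm u_1).
\]
\end{lemma}
\begin{proof}
(1) By \eqref{quad}, $R(u)[\chi]=\int_0^1(I_hu-u)\chi+\frac{h^2}6\int_0^1u'\chi'$. Integrate the last term by parts. Then use $\norm{I_hu-u}_{L^1}\le Ch^2\operatorname{Var}(u')$ or $\norm{I_hu-u}\le Ch^2\norm{u''}$.

(2) Integration by parts gives $S(u)[\chi]=-\sum_{j=1}^NM_j(\chi_j-\chi_{j-1})$. So the decomposition holds with $S_1(u)_j=(M_{j+1}-M_j)/h$ at interior nodes and $S_1(u)_j=0$ at the ends. We have $\Phi(I_hu)-\Phi(u)=(I_hu-u)v$ with $v=w_d+(I_hu+u)/2$. The Green's function formula for the interpolation error gives $M_j=M(x_{j-1})$, where
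\[
M(x)=h^2\int_0^1\!\!\int_0^1\big(\min(y,z)-yz\big)\,u''(x+hz)\,v(x+hy)\,dy\,dz,\qquad0\le x\le1-h .
\]
Since $H^1$ is an algebra, $\norm M_{H^1(0,1-h)}\le Ch^2\norm{u''}_1\norm v_1$. This norm controls both $\max|M|$ and $\norm{S_1(u)}$.
\end{proof}

\section{Existence and Stability.}
Up to the end of Section 3.1 we also allow $h=0$, which stands for the continuous problem. In that case $I_0$ is the identity, $\langle\cdot,\cdot\rangle_0$ is the $L^2$ product, and $A=A_0$ is the operator on $L^2$ defined by $a$.

\begin{lemma}\label{Lspec}
The operator $A$ is self-adjoint for an inner product that is uniformly equivalent to that of $L^2$. Moreover $c\norm v_1\le\norm{A^{1/2}v}\le C\norm v_1$. The smallest eigenvalue is at least $\lambda_*-Ch$. For $h>0$ the largest is $\lambda_{\max}=4\nu h^{-2}(1+O(h))$.
\end{lemma}
\begin{proof}
For $h=0$ let $\omega(x)=e^{-w_dx/\nu}$. Then
\[
a(u,\omega v)=\nu\int_0^1\omega u'v'+\sum_{i=0}^1(c_i+w_d)\omega(i)u(i)v(i).
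\]
For $h>0$ let $\eta=w_dh/(2\nu)$ and $\omega_j=\big(\frac{1-\eta}{1+\eta}\big)^j$, and let $\omega V$ be the nodal product. Since $(1+\eta)\omega_j=(1-\eta)\omega_{j-1}$,
\[
a(U,\omega V)=\frac\nu h\sum_{j=1}^N(1+\eta)\omega_j(U_j-U_{j-1})(V_j-V_{j-1})+(c_0+w_d)U_0V_0+(c_1+w_d)\omega_NU_NV_N .
\]
On $[x_{j-1},x_j]$ both $\omega_{j-1}$ and $\omega_j$ equal $(1+O(h))e^{-w_dx/\nu}$. So both forms are symmetric and uniformly equivalent to the $H^1$ product. This proves the first two assertions, with the inner product $\ip u{\omega v}$.

On $S_h$ the discrete quadratic form is $1+O(h)$ times the continuous one. The cellwise version of \eqref{quad} gives
\[
\ip V{\omega V}\le(1+Ch)\int_0^1e^{-w_dx/\nu}V^2+Ch^2\norm{V'}^2\le(\lambda_*^{-1}+Ch)\,a(V,\omega V).
\]
This is the lower bound. Finally, $(V_j-V_{j-1})^2\le2V_j^2+2V_{j-1}^2$ gives $a(V,\omega V)\le4\nu h^{-2}(1+Ch)\ip V{\omega V}$. The choice $V_j=(-1)^j$ attains this bound up to a factor $1+O(h)$.
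\end{proof}

For $\Lambda\in2^{\mathbb Z}$ let $P_\Lambda$ be the spectral projection of $A$ for the interval $[\Lambda,2\Lambda)$. It vanishes unless $\Lambda\ge c$. For a scalar function $p$ and $\gamma>0$ define
\[
|f|_X=\sup_\Lambda\Lambda^{-1/4}\norm{P_\Lambda f},\qquad
[p]_\gamma=\sum_\Lambda\Lambda^\gamma\max\{|p(\lambda)|:\lambda\in\operatorname{spec}A\cap[\Lambda,2\Lambda)\},
\]
where an empty maximum is zero. Lemma \ref{Lspec} and $\norm v_\infty^2\le C\norm v\norm v_1$ give $\norm{P_\Lambda v}_{(\gamma)}\le C\Lambda^{\gamma-1/4}\norm{P_\Lambda v}$. We also have $\ip{P_\Lambda f}{\omega v}=f[\omega P_\Lambda v]$; for $h=0$ this defines $P_\Lambda f$ for a functional $f$. Duality and summation over $\Lambda$ now yield
\begin{equation}\label{mult}
|f|_X\le C|f|_M,\qquad\norm{p(A)f}_{(\gamma)}\le C[p]_\gamma|f|_X .
\end{equation}
We shall often use $\sum_\Lambda\Lambda^\gamma e^{-c\Lambda t}\le Ct^{-\gamma}$, which holds for $\gamma>0$. Fix any $\beta<\lambda_*$. For small $h$ we have $\lambda-\beta\ge c\lambda$ on the spectrum. Hence, for $j=0,1$,
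\begin{equation}\label{semi}
\norm{e^{-tA}f}_{(\gamma)}\le Ct^{-\gamma}e^{-\beta t}|f|_X,\qquad
\norm{A^je^{-tA}v}_{(\gamma)}\le Ct^{1/4-\gamma-j}e^{-\beta t}\norm v .
\end{equation}
The second bound follows from the spectral theorem for $\gamma=\frac14,\frac34$, and then by interpolation for $\gamma=\frac12$. On bounded subsets of $H^1$, the definition of $F$ gives
\begin{equation}\label{Flip}
|F(u)-F(v)|_M\le C(\norm u_1+\norm v_1)\norm{u-v}_1,\qquad|F(u)|_M\le C\norm u\norm u_1 .
\end{equation}

\begin{lemma}\label{Lmon}
For all $V,D\in H^1$,
\[
a(D,D)+\big(F(V+D)-F(V)\big)[D]\ge c\norm D_1^2-C\norm V_1\norm D\norm D_1 .
\]
\end{lemma}
\begin{proof}
First, $a(D,D)\ge\nu\norm{D'}^2+\sum_ic_iD(i)^2$. The convective part of the second term is
\[
\int_0^1(VD)'D+\tfrac13\big(D(1)^3-D(0)^3\big).
\]
The integral is at most $C\norm V_1\norm D\norm D_1$ in modulus. At the end point $x=i$ we have $((V+D)^3-V^3)D\ge\frac14D^4$ and $\frac13|D|^3\le\frac{b_i}4D^4+\frac{c_i}2D^2$. What remains is $\nu\norm{D'}^2+\frac12\sum_ic_iD(i)^2\ge c\norm D_1^2$.
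\end{proof}

For $\theta=\frac12$ the discrete kernels decay only algebraically. We therefore use the weights
\[
\psi_0(t)=(1+t)^{-5/4},\qquad\psi_1(t)=t^{-3/4}(1+t)^{-1/2}.
\]
Let $*$ denote convolution on $(0,t)$. Splitting the integrals at $t/2$ shows that, for $\psi\in\{\psi_0,\psi_1\}$, $p\in\{1,\frac87\}$ and $0<\gamma<1$,
\begin{equation}\label{conv}
\psi_1^p*\psi^p\le C_*\psi^p,\qquad t^{-\gamma}*\psi_1\le Ct^{-\gamma},\qquad t^{-\gamma}*\psi_0\le C.
\end{equation}
These bounds carry over to sums. Indeed, $k\sum_{j=0}^nf(t_{n+1-j})g(t_{j+1})\le(f*g)(t_{n+1})$ for nonincreasing $f,g\ge0$.

\begin{lemma}\label{Lgr}
Let $\varepsilon_0=1/(8C_*)$, $\psi\in\{\psi_0,\psi_1\}$ and $L,d>0$. If $y\ge0$ is measurable, bounded on bounded intervals, and
\[
y(t)\le B\psi(t)+\int_0^t\psi_1(t-s)(Le^{-ds}+\varepsilon_0)y(s)\,ds\qquad(t>0),
\]
then $y\le C(L,d)B\psi$. Likewise, if $k\le k_0(L)$, $y_n\ge0$ and
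\[
y_n\le B\psi(t_{n+1})+k\sum_{j=0}^n\psi_1(t_{n+1-j})\big(Le^{-dt_j}+\tfrac12\varepsilon_0\big)y_j\qquad(n\ge0),
\]
then $y_n\le C(L,d)B\psi(t_{n+1})$.
\end{lemma}
\begin{proof}
Choose $T>0$ with $Le^{-dT}\le\varepsilon_0$. The coefficient in the integral is then at most $2\varepsilon_0+L\mathbf 1_{s\le T}$. Let $v(t)=\psi(t)e^{\ell\min(t,T)}$. By \eqref{conv} and H\"older's inequality with exponents $\frac87$ and $8$, the integral with $v$ in place of $y$ is at most
\[
\big(2\varepsilon_0C_*+LC_*^{7/8}(8\ell)^{-1/8}\big)v(t).
\]
For large $\ell$ this is at most $v(t)/2$. On any bounded interval $\sup(y/v)$ is finite, and it is therefore at most $2B$.

In the discrete case, the term $j=n$ has coefficient $O(k^{1/4})$. We absorb it at the cost of a factor $2$. The step function equal to $y_n$ on $(t_n,t_{n+1}]$ then satisfies the first inequality, with $2B$ and $2Le^d$ in place of $B$ and $L$.
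\end{proof}

\subsection{Existence}
We treat the continuous and the semidiscrete problems together:
\begin{equation}\label{sd}
U_t+AU+F(U)=0,\qquad U(0)=I_hw_0 .
\end{equation}
A solution is a function in $C([0,\infty);H^1)$ that satisfies the associated Duhamel formula. For $h=0$ we have $U=w$.

\begin{theorem}\label{reg}
Let $0<\beta<\lambda_*$ and $0\le h\le h_0(\beta)$. Problem \eqref{sd} has a unique solution. It is smooth in $t>0$ with values in $H^1$. For $j=1,2,3$, with $C$ depending also on $\beta$,
\begin{equation}\label{r1}
\norm U_1+|AU|_X\le C\varrho e^{-\beta t},\qquad|A\partial_t^jU|_X\le C\varrho t^{-j}e^{-\beta t},\qquad\norm{\partial_t^jU}_{(\gamma)}\le C\varrho t^{1-\gamma-j}e^{-\beta t}.
\end{equation}
Moreover, for $i=0,1$,
\begin{equation}\label{r2}
t^{1/4}\norm{w_{xx}}+t^{5/4}\norm{w_{xxt}}+t^{3/4}\big(\norm w_3+|w_{xt}(i,t)|\big)\le C\varrho e^{-\beta t}.
\end{equation}
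\end{theorem}
\begin{proof}
\emph{Local solution.} Let $U_0$ lie in a bounded subset of $H^1$. On the sector $0<|z|<T$, $|\arg z|<\pi/4$, consider
\begin{equation}\label{duh}
U(z)=e^{-zA}U_0-z\int_0^1e^{-z(1-s)A}F(U(sz))\,ds .
\end{equation}
There $[e^{-z\lambda}]_\gamma\le C|z|^{-\gamma}$. The map $F$ is polynomial, and \eqref{Flip} holds for complex functions. So for small $T$, independent of $h$, the right-hand side is a contraction on a ball of bounded holomorphic $H^1$-valued functions. Its Lipschitz constant is $CT^{1/4}$. The fixed point satisfies $\norm{U(z)}_1+|F(U(z))|_X\le C\norm{U_0}_1$. The same argument on the real axis gives uniqueness. Testing with eigenfunctions shows that the weak form holds for $t>0$.

\emph{Global solution.} Test with $U$ and use Lemma \ref{Lmon} with $V=0$. On the interval of existence this gives $\norm{U(t)}\le Ce^{-ct}$ and $\int\norm U_1^2\,dt\le C$. Next let
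\[
H(t)=\frac\nu2\norm{U_x}^2+\sum_{i=0}^1\Big(\frac{c_i+w_d}2U(i,t)^2+\frac{b_i}4U(i,t)^4\Big).
\]
Testing with $U_t$ gives $H'\le\frac14(w_d+\norm U_\infty)^2\norm{U_x}^2\le C\norm U_1^2(1+H)$. Hence $\norm U_1\le C$, and the solution is global.

\emph{Decay.} Fix $\beta'\in(\beta,\lambda_*)$. By \eqref{Flip}, $|F(U)|_X\le Ce^{-ct}\norm U_1$. We use the semigroup bounds with a rate larger than $\beta'$. Then $y=e^{\beta't}\norm U_1$ satisfies
\[
y(t)\le C\varrho\psi_0(t)+C\int_0^t\psi_1(t-s)e^{-cs}y(s)\,ds .
\]
Lemma \ref{Lgr} gives $\norm U_1+|F(U)|_X\le C\varrho e^{-\beta't}$.

For test functions $\chi$ we have $|\int_0^1(I_hw_0)'\chi'|=|\int_0^1w_0'\chi'|\le C\varrho\norm\chi_\infty$, by integration by parts. So $|AU(0)|_X\le C\varrho$. Applying $AP_\Lambda$ to the Duhamel formula, we find
\[
\Lambda^{-1/4}\norm{AP_\Lambda U(t)}\le C\varrho e^{-\beta't}\Big(1+\int_0^t\Lambda e^{-c\Lambda(t-s)}ds\Big)\le C\varrho e^{-\beta't}.
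\]

\emph{Derivatives.} The same computation applies to \eqref{duh}. We also have
\[
[\lambda^{-1}(e^{-z\lambda}-1)]_\gamma\le C\sum_\Lambda\Lambda^\gamma\min(|z|,\Lambda^{-1})\le C|z|^{1-\gamma}.
\]
Therefore, in the sector,
\[
|AU(z)|_X+|z|^{\gamma-1}\norm{U(z)-U_0}_{(\gamma)}\le C\big(|AU_0|_X+\norm{U_0}_1\big).
\]
For $t\le T/2$, Cauchy's estimates on $|z-t|=t/2$ give \eqref{r1}. For $t>T/2$ we restart from $U_0=U(t-T/2)$. This bounds the derivatives by $C\varrho e^{-\beta't}$, and the margin $\beta'-\beta$ supplies the powers of $t$.

Finally, for $h=0$ the weak form gives the boundary conditions and $\nu w_{xx}=w_t+(w_d+w)w_x$. Thus
\[
\norm{w_{xx}}\le C(\norm{w_t}+\norm w_1),\quad\norm{w_{xxt}}\le C(\norm{w_{tt}}+\norm{w_t}_1),\quad\norm w_3\le C(\norm{w_t}_1+\norm w_2).
\]
Differentiating the boundary conditions gives $|w_{xt}(i,t)|\le C\norm{w_t}_\infty$. Now \eqref{r2} follows from \eqref{r1} with a slightly larger $\beta$.
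\end{proof}

\subsection{Exponential Stability Analysis.}
From here to the end of Section 4 we assume $h>0$ and \eqref{mesh}, and we take $\beta=(\alpha+\lambda_*)/2$. Put
\[
q(\lambda)=\frac1{1+\theta k\lambda},\qquad r(\lambda)=1-k\lambda q(\lambda),\qquad Q_0=\theta q,\qquad Q_m=r^{m-1}q^2\quad(m\ge1).
\]
We use the same letters for these functions of $A$. The \emph{response} to a sequence $(f^n)$ is the solution of $\delta_t^+z^n+Az^{n+\theta}=f^n$ with $z^0=0$. Since $z^{n+1}=rz^n+kqf^n$ and $z^{n+\theta}=q(z^n+\theta kf^n)$,
\begin{equation}\label{resp}
z^{n+1}=k\sum_{j=0}^nr^{n-j}qf^j,\qquad z^{n+\theta}=k\sum_{j=0}^nQ_{n-j}f^j .
\end{equation}
The nonlinearity sees only the values at $n+\theta$. Their kernel has an extra factor $q$, which compensates for the weak damping at $\theta=\frac12$.

\begin{lemma}\label{Lker}
Let $l\in\{1,2,3\}$, fix $0<\gamma<l$, and let $m\ge0$ and $t=t_{m+1}$. Then
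\begin{equation}\label{ker}
e^{\alpha t}[r^mq^l]_\gamma\le Ct^{-\gamma}e^{-ct}+Ck^{l-2\gamma}t^{\gamma-l}.
\end{equation}
The last term is absent if $\theta\ne\frac12$, or if only eigenvalues with $k\lambda\le1$ are counted. In particular,
\begin{equation}\label{kerQ}
[Q_m]_{3/4}\le C\psi_1(t_{m+1})e^{-\alpha t_m}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda$ be an eigenvalue and $\xi=k\lambda$. We may assume $\lambda\ge\beta$. We claim that
\begin{equation}\label{amp}
e^{\alpha k}|r|\le\begin{cases}e^{-c\min(\xi,1)},&\theta\ne\frac12,\\e^{-c\min(\xi,1/\xi)},&\theta=\frac12.\end{cases}
\end{equation}
If $r\ge0$, then $r\le e^{-\xi/(1+\xi)}$. For small $k$ we have $\alpha k\le(1-c)\frac{\beta k}{1+\beta k}\le(1-c)\frac\xi{1+\xi}$, which gives \eqref{amp}. If $r<0$, there are three cases.
\begin{itemize}
\item For $\theta>\frac12$ we have $|r|\le(1-\theta)/\theta<1$.
\item For $\theta<\frac12$, Lemma \ref{Lspec} and \eqref{mesh} give $(1-2\theta)\xi\le2\kappa(1+Ch)\le1+\kappa$. So $\xi$ is bounded, and $|r|=1-\frac{2-(1-2\theta)\xi}{1+\theta\xi}\le1-c$.
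\item For $\theta=\frac12$ we have $|r|=\frac{\xi-2}{\xi+2}\le e^{-4/\xi}$. Also $\alpha k\xi\le4\kappa(1+Ch)\le2(1+\kappa)$. So $e^{\alpha k}|r|\le e^{-2(1-\kappa)/\xi}$.
\end{itemize}
This proves \eqref{amp} for small $h$ and $k$. In all cases $q\le C/(1+\xi)$ on the spectrum.

The eigenvalues with $\xi\le1$ contribute at most $C\sum_{\Lambda\ge c}\Lambda^\gamma e^{-c\Lambda t}\le Ct^{-\gamma}e^{-ct}$ to the left-hand side of \eqref{ker}. If $\theta\ne\frac12$, the others contribute at most $Ck^{-\gamma}e^{-cm}\le Ct^{-\gamma}e^{-ct}$. If $\theta=\frac12$, they contribute at most
\[
Ck^{-\gamma}\sum_\Lambda(k\Lambda)^{\gamma-l}e^{-c(m+1)/(k\Lambda)}\le Ck^{-\gamma}(m+1)^{\gamma-l}=Ck^{l-2\gamma}t^{\gamma-l}.
\]
For \eqref{kerQ}, note that $[q]_{3/4}\le Ck^{-3/4}$, and that $k^{1/2}t^{-5/4}\le C\psi_1(t)$ for $t\ge k$.
\end{proof}

The next lemma reduces the nonlinear error analysis to a linear one.

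\begin{lemma}\label{Lstab}
Let $u^n\in S_h$ satisfy $u^0=I_hw_0$ and $\norm{u^n}_1\le Ce^{-\beta t_n}$. Let $z$ be the response to the residual
\[
\tau^n=\delta_t^+u^n+Au^{n+\theta}+F(u^{n+\theta}).
\]
Suppose that $\norm{z^{n+\theta}}_1\le B\psi(t_{n+1})e^{-\alpha t_n}$ for all $n\ge0$, where $\psi\in\{\psi_0,\psi_1\}$. If $B\psi(k)\le c$ with $c$ small enough, then \eqref{sch} has exactly one solution $W$. The difference $u-W$ is the response to $\tau+f$, where $f^n=F(W^{n+\theta})-F(u^{n+\theta})$, and
\begin{equation}\label{st}
\norm{u^{n+\theta}-W^{n+\theta}}_1+|f^n|_X\le CB\psi(t_{n+1})e^{-\alpha t_n}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\pi$ be the radial retraction of $S_h$ onto the ball $\norm v_1\le\varepsilon$, where $\varepsilon\le1$. Put $F^n(V)=F(u^{n+\theta}+\pi(V-u^{n+\theta}))$. This map is continuous and bounded. So, given $W^n$, Brouwer's theorem yields a solution of $V=q(W^n-\theta kF^n(V))$. Set $W^{n+1}=W^n-k(AV+F^n(V))$. Then $W^{n+\theta}=V$, and we obtain a solution of \eqref{sch} with $F^n$ in place of $F$.

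Now $u-W$ is the response to $\tau^n+F^n(W^{n+\theta})-F(u^{n+\theta})$. By \eqref{Flip},
\[
|F^n(V)-F(u^{n+\theta})|_X\le C(e^{-\beta t_n}+\varepsilon)\norm{V-u^{n+\theta}}_1,
\]
with $C$ independent of $\varepsilon$. By \eqref{mult}, \eqref{resp} and \eqref{kerQ}, the numbers $y_n=e^{\alpha t_n}\norm{u^{n+\theta}-W^{n+\theta}}_1$ satisfy
\[
y_n\le B\psi(t_{n+1})+Ck\sum_{j=0}^n\psi_1(t_{n+1-j})(e^{-\beta t_j}+\varepsilon)y_j .
\]
Fix $\varepsilon$ with $C\varepsilon\le\varepsilon_0/2$. Lemma \ref{Lgr} gives $y_n\le CB\psi(t_{n+1})$. This is at most $\varepsilon$ when $B\psi(k)$ is small. The retraction is then inactive, so $W$ solves \eqref{sch} and \eqref{st} holds.

Let $\widetilde W$ be any solution with $\widetilde W^n=W^n$. For $\theta=0$ we clearly have $\widetilde W^{n+1}=W^{n+1}$. For $\theta>0$, test the difference of the two equations with $D=\widetilde W^{n+\theta}-W^{n+\theta}$. Since $\norm{W^{n+\theta}}_1\le C$, Lemma \ref{Lmon} gives
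\[
(\theta k)^{-1}\norm D^2+c\norm D_1^2\le C\norm D\norm D_1 .
\]
For small $k$ this forces $D=0$. Uniqueness follows by induction.
\end{proof}

\section{Error Analysis.}
Let $e^n=I_hw(t_n)-W^n$, so that $e_j^n=w(x_j,t_n)-W_j^n$.

\begin{theorem}\label{main}
Let $\nu,c_0,c_1,K>0$, $w_d\ge0$, $\theta\in[0,1]$, $0\le\alpha<\lambda_*$ and $0<\kappa<1$. There are constants $C,h_0,k_0>0$, depending only on these numbers, with the following property. Suppose that $\norm{w_0}_\B\le K$, $h\le h_0$, $k\le k_0$, and that \eqref{mesh} holds. Then \eqref{fd} has exactly one solution, and for all $n\ge1$,
\begin{align}
\norm{W^n}_1&\le C\norm{w_0}_\B\,e^{-\alpha t_n},\label{m0}\\
t_n^{1/4}\norm{e^n}+t_n^{1/2}\norm{e^n}_\infty&\le C\norm{w_0}_\B\,(h^2+k)\,e^{-\alpha t_n},\label{m1}\\
t_n^{3/4}\norm{e^n}_1&\le C\norm{w_0}_\B\,e^{-\alpha t_n}\begin{cases}h^2+k,&\theta\ne\frac12,\\h^2+(kt_n)^{1/2},&\theta=\frac12.\end{cases}\label{m2}
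\end{align}
\end{theorem}
\begin{proof}
Let $U$ be the semidiscrete solution of \eqref{sd}.

\emph{Step 1: the spatial error.} We show that $E=I_hw-U$ satisfies
\begin{equation}\label{space}
\norm{E(t)}_{(\gamma)}\le C\varrho h^2t^{-\gamma}e^{-\alpha t}.
\end{equation}
By \eqref{cons} and Lemma \ref{Lcons},
\[
E_t+AE=\zeta_t+\sigma+F(U)-F(I_hw),\qquad E(0)=0,
\]
where $\zeta=R_1(w)$ and $\sigma=\frac{h^2}6(w_{xt}(1,t)\mu_1-w_{xt}(0,t)\mu_0)+S(w)$. By \eqref{r2},
\[
t^{1/4}\norm\zeta+t^{5/4}\norm{\zeta_t}+t^{3/4}|\sigma|_X\le C\varrho h^2e^{-\beta t}.
\]
The boundary conditions give $\zeta=R(w)-\frac{h^2}6(v_1\mu_1-v_0\mu_0)$. Since $w(t)\to w_0$ in $H^1$ as $t\to0$, the function $\zeta$ has a limit $\zeta(0)$ in $S_h$. Lemma \ref{Lcons}(1) gives $|\zeta(0)|_X\le C\varrho h^2$. Integration by parts on $(0,t/2)$ yields
\begin{align*}
\int_0^te^{-(t-s)A}\zeta_t(s)\,ds={}&\int_{t/2}^te^{-(t-s)A}\zeta_t(s)\,ds+e^{-tA/2}\zeta(t/2)\\
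&-e^{-tA}\zeta(0)-\int_0^{t/2}Ae^{-(t-s)A}\zeta(s)\,ds .
\end{align*}
We apply the first bound of \eqref{semi} to the third term and the second bound to the others. Each term is at most $C\varrho h^2t^{-\gamma}e^{-\beta t}$ in $\norm\cdot_{(\gamma)}$. The contribution of $\sigma$ is at most $C\varrho h^2t^{1/4-\gamma}e^{-\beta t}$. Since $\beta>\alpha$, these bounds and \eqref{Flip} give
\[
e^{\alpha t}\norm{E(t)}_{(\gamma)}\le C\varrho h^2t^{-\gamma}e^{-ct}+C\int_0^t(t-s)^{-\gamma}e^{-c(t-s)}e^{-\beta s}\,e^{\alpha s}\norm{E(s)}_1\,ds .
\]
For $\gamma=\frac34$, Lemma \ref{Lgr} gives $e^{\alpha t}\norm{E(t)}_1\le C\varrho h^2\psi_1(t)$. Inserting this in the integral and using \eqref{conv} proves \eqref{space} for all three values of $\gamma$.

\emph{Step 2: the temporal residual.} We apply Lemma \ref{Lstab} to $u^n=U(t_n)$. Let a bar denote the mean over $(t_n,t_{n+1})$. Averaging \eqref{sd} gives $\tau=\tau_1+\tau_2+\tau_3$, where
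\[
\tau_1^n=(\theta-\tfrac12)A(u^{n+1}-u^n),\qquad\tau_2^n=A(u^{n+1/2}-\overline U),\qquad\tau_3^n=F(u^{n+\theta})-\overline{F(U)}.
\]
Write $t=t_{n+1}$. We use \eqref{r1} and $|U_t|_X\le|AU|_X+|F(U)|_X$. For $n=0$, the bound on $|AU|_X$ replaces those on $|A\partial_t^jU|_X$. We obtain
\begin{gather*}
|\tau_1^n|_X\le C\varrho kt^{-1}e^{-\beta t},\qquad|A^{-1}\tau_1^n|_X\le C\varrho ke^{-\beta t},\qquad|\tau_2^n|_X\le C\varrho k^2t^{-2}e^{-\beta t},\\
|\tau_3^n|_X\le C\int_{t_n}^{t_{n+1}}\norm{U_t}_1\,ds\le C\varrho kt^{-3/4}e^{-\beta t}.
\end{gather*}

The term $\tau_1$ is present only if $\theta\ne\frac12$. Interpolating on the range of each $P_\Lambda$ gives $|A^{-1/8}\tau_1^n|_X\le C\varrho kt^{-7/8}e^{-\beta t}$. We apply \eqref{ker} with $l=1$ and exponent $\gamma+\frac18<1$. Since $t^{-\gamma-1/8}*t^{-7/8}=Ct^{-\gamma}$, the response $z_1$ to $\tau_1$ satisfies
\begin{equation}\label{z1}
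\norm{z_1^n}_{(\gamma)}\le C\varrho kt_n^{-\gamma}e^{-(\alpha+c)t_n}\qquad(n\ge1).
\end{equation}

Next, $|\tau_2^n+\tau_3^n|_X\le C\varrho ks_ne^{-\alpha t_n}$, where $s_n=(t_{n+1}^{-3/4}+kt_{n+1}^{-2})e^{-ct_{n+1}}$. We have $k\sum_ns_n\le C$ and $s_n\le Ct_{n+1}^{-1}e^{-ct_{n+1}/2}$. Using the first fact for $j<n/2$ and the second for $j\ge n/2$, we get
\begin{equation}\label{sn}
k\sum_{j=0}^n\varphi(t_{n+1-j})s_j\le C\varphi(t_{n+1})\qquad\text{if $\varphi=\psi_1$ or $\varphi(t)=t^{-\gamma}$, $0<\gamma<1$.}
\end{equation}
By \eqref{z1}, \eqref{kerQ} and \eqref{sn}, the hypothesis of Lemma \ref{Lstab} holds with $\psi=\psi_1$ and $B=C\varrho k$. The number $B\psi_1(k)\le CKk^{1/4}$ is small. So the scheme has exactly one solution, and $|f^n|_X\le C\varrho k\psi_1(t_{n+1})e^{-\alpha t_n}$.

\emph{Step 3: the values at the time levels.} The sequence $u-W-z_1$ is the response to $\tau_2+\tau_3+f$. By \eqref{ker} and $k\le t=t_{m+1}$, we have $e^{\alpha t}[r^mq]_\gamma\le Ct^{-\gamma}$. The only exception is $(\theta,\gamma)=(\frac12,\frac34)$, where $Ck^{-1/2}t^{-1/4}$ must be added. Now \eqref{resp}, \eqref{conv}, \eqref{z1} and \eqref{sn} give
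\begin{equation}\label{time}
\norm{U(t_n)-W^n}_{(\gamma)}\le C\varrho kt_n^{-\gamma}e^{-\alpha t_n},
\end{equation}
with the additional term $C\varrho k^{1/2}t_n^{-1/4}e^{-\alpha t_n}$ in the exceptional case. Adding \eqref{space} proves \eqref{m1} and \eqref{m2}. In every case $\norm{U(t_n)-W^n}_1\le C\varrho k^{1/4}e^{-\alpha t_n}$. Together with \eqref{r1}, this proves \eqref{m0}.
\end{proof}

Under the regularity assumed in \cite{SK}, the singular factors disappear. The Crank--Nicolson scheme is then also of second order in time.

\begin{theorem}\label{smooth}
In the setting of Theorem \ref{main}, suppose also that $w\in C^{4,3}([0,1]\times[0,T_0])$ for some $T_0>0$. Then, with $C,h_0,k_0$ depending also on $w$ and $T_0$,
\[
\norm{e^n}+\norm{e^n}_\infty+\norm{e^n}_1\le Ce^{-\alpha t_n}\big(h^2+|\theta-\tfrac12|k+k^2\big)\qquad\text{for all }n\ge0 .
\]
\end{theorem}
\begin{proof}
Let $\E=h^2+|\theta-\frac12|k+k^2$. It suffices to bound $\norm{e^n}_1$. We first note that
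\begin{equation}\label{r3}
\norm w_3+\norm{w_t}_{W^{2,\infty}}+\norm{w_{tt}}_\infty+\norm{w_{ttt}}_\infty\le Ce^{-\beta t}\qquad(t\ge0).
\end{equation}
For $t\le T_0$ this follows from the hypothesis and the equation. For $t\ge T_0$ it follows from Theorem \ref{reg} and $\nu w_{xxt}=w_{tt}+w_tw_x+(w_d+w)w_{xt}$.

\emph{Step 1: the residual.} Take $u^n=I_hw(t_n)$. By \eqref{cons},
\[
\tau^n=\big[\delta_t^+u^n-(I_hw_t)^{n+\theta}\big]+\big[R(w_t)+S(w)\big]^{n+\theta}+\big[F(u^{n+\theta})-\theta F(u^{n+1})-(1-\theta)F(u^n)\big].
\]
We apply Taylor's formula to the first and third brackets, and Lemma \ref{Lcons} to the second. By \eqref{r3},
\[
\tau^n=\tau^n_{\rm int}+d_0^n\mu_0+d_1^n\mu_1,\qquad\norm{\tau^n_{\rm int}}+|d_i^n|\le C\E e^{-\beta t_n}.
\]
By \eqref{kerQ} and \eqref{conv}, Lemma \ref{Lstab} applies with $\psi=\psi_0$ and $B=C\E$. The convective part of $f^n$ is bounded in $L^2$ by $C\norm{e^{n+\theta}}_1$, and its boundary coefficients obey the same bound. Thus $e$ is the response to
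\begin{equation}\label{G}
G^n=G^n_{\rm int}+G_0^n\mu_0+G_1^n\mu_1,\qquad\norm{G^n_{\rm int}}+|G_i^n|\le C\E\psi_0(t_{n+1})e^{-\alpha t_n},
\end{equation}
where $G_i^n=d_i^n+b_i\big((u^{n+\theta}-e^{n+\theta})^3-(u^{n+\theta})^3\big)\big|_{x=i}$. If $\theta\ne\frac12$, the theorem follows from \eqref{resp}, \eqref{ker} and $t^{-3/4}*\psi_0\le C$. From now on let $\theta=\frac12$.

\emph{Step 2: increments of the boundary terms.} We claim that, for $n\ge1$,
\begin{equation}\label{inc}
|G_i^n-G_i^{n-1}|\le C\E k^{1/2}\psi_0(t_{n+1})e^{-\alpha t_n}.
\end{equation}
The coefficient $d_i^n$ is a linear combination of two kinds of terms. The first kind consists of the values at $t_n$ and $t_{n+1}$ of $h^2v_i'(t)$, $M_1(w(t))$ and $M_N(w(t))$. By \eqref{r3} and the feedback laws, the time derivatives of these functions are $O(h^2e^{-\beta t})$. The second kind is $k^2u^{n+1/2}(\delta_t^+u^n)^2$ at $x=i$. Its increments are $O(k^3e^{-\beta t_n})$. Hence $|d_i^n-d_i^{n-1}|\le Ck\E e^{-\beta t_n}$.

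Set $Q_{-1}=0$. For $m\ge2$ we have $Q_m-Q_{m-1}=-k\lambda r^{m-2}q^3$. So \eqref{ker} with $l=3$ and $\gamma=\frac32$ gives
\[
[Q_m-Q_{m-1}]_{1/2}\le Ck^{-1/2}(m+1)^{-3/2}e^{-\alpha t_m}.
\]
This also holds for $m=0,1$, since $[q]_{1/2}\le Ck^{-1/2}$. By \eqref{resp} and \eqref{G},
\[
\norm{e^{n+1/2}-e^{n-1/2}}_\infty\le C\E k^{1/2}e^{-\alpha t_n}\sum_{m=0}^n\frac{\psi_0(t_{n+1-m})}{(m+1)^{3/2}}\le C\E k^{1/2}\psi_0(t_{n+1})e^{-\alpha t_n}.
\]
In the last step, the terms with $m>n/2$ sum to at most $C(n+1)^{-3/2}\min(n+1,k^{-1})\le C\psi_0(t_{n+1})$. The increment of the cubic term in $G_i^n$ is at most $C\norm{e^{n+1/2}-e^{n-1/2}}_\infty+Ck\norm{e^{n+1/2}}_\infty$. With \eqref{st}, this proves \eqref{inc}.

\emph{Step 3: the $H^1$ bound.} We split $G$ into three parts. For $G_{\rm int}$ we use
\[
\norm{r^mqv}_1\le C[r^mq]_{1/2}\norm v\le Ct_{m+1}^{-1/2}e^{-\alpha t_m}\norm v .
\]
For the spectral part $k\lambda\le1$ of the boundary terms, \eqref{ker} gives the kernel bound $Ct_{m+1}^{-3/4}e^{-\alpha t_m}$. By \eqref{conv}, both responses are at most $C\E e^{-\alpha t_n}$ in $H^1$.

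Let $Z^n$ be the spectral part $k\lambda>1$ of $G_0^n\mu_0+G_1^n\mu_1$. Since $kq=A^{-1}(1-r)$, summation by parts gives
\[
k\sum_{j=0}^nr^{n-j}qZ^j=A^{-1}\Big(Z^n-r^{n+1}Z^0-\sum_{j=1}^nr^{n+1-j}(Z^j-Z^{j-1})\Big).
\]
For $k\lambda>1$ we have $\lambda^{-1}\le2kq$. So \eqref{ker} gives
\[
[\lambda^{-1}r^m\mathbf 1_{k\lambda>1}]_{3/4}\le Ck^{1/2}t_{m+1}^{-1/4}e^{-\alpha t_m}.
\]
The first two terms are therefore at most $Ck^{1/4}\E e^{-\alpha t_n}$ in $H^1$. By \eqref{inc} and \eqref{conv}, the sum is at most
\[
C\E e^{-\alpha t_n}\,k\sum_{j=1}^nt_{n+1-j}^{-1/4}\psi_0(t_{j+1})\le C\E e^{-\alpha t_n}.\qedhere
\]
\end{proof}

The controllers converge at the same rates as the state.

\begin{theorem}\label{ctrl}
Under the hypotheses of Theorem \ref{main}, for all $n\ge1$,
\[
|v_0(t_n)-g_0(W_0^n)|+|v_1(t_n)-g_N(W_N^n)|\le C\norm{w_0}_\B(h^2+k)\,t_n^{-1/2}e^{-\alpha t_n}.
\]
Under those of Theorem \ref{smooth}, the left-hand side is at most $C(h^2+|\theta-\frac12|k+k^2)e^{-\alpha t_n}$ for all $n\ge0$.
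\end{theorem}
\begin{proof}
By \eqref{r1} and \eqref{m0}, the arguments of the polynomials $g_0$ and $g_N$ stay in a fixed bounded interval. So the left-hand side is at most $C\norm{e^n}_\infty$.
\end{proof}

\section{Optimality and Comparison with Numerical Results.}\label{sec5}
For $\alpha>0$, Theorem \ref{main} gives $k\sum_n\norm{e^n}_\infty\le C(h^2+k)$. A mass balance shows that the power of $h$ is exact.

\begin{theorem}\label{low}
In the setting of Theorem \ref{main}, let $w_0\in C^2[0,1]$ with $w_0'(0)\ne w_0'(1)$. Then there is $c(w_0)>0$ such that, for small $h$,
\[
k\sum_{n\ge1}\norm{e^n}_\infty\ge c(w_0)h^2-Ck .
\]
\end{theorem}
\begin{proof}
The quantity $J(v)=a(v,1)+F(v)[1]$ is a polynomial in $v(0)$ and $v(1)$. Both $w(t)$ and $W^n$ tend to zero, by \eqref{r1} and \eqref{m1}. Testing with $\chi=1$ therefore gives
\[
\int_0^1w_0=\int_0^\infty J(w)\,dt,\qquad\ip{I_hw_0}1=k\sum_{n\ge0}J(W^{n+\theta}).
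\]
The right-hand sides differ by at most $Ck\int_0^\infty\norm{w_t}_\infty dt+Ck\sum_n\norm{e^n}_\infty$, and the integral is bounded by \eqref{r1}. The left-hand sides differ by $\frac{h^2}{12}|w_0'(1)-w_0'(0)|+o(h^2)$.
\end{proof}

\begin{theorem}\label{opt}
\textup{(1)} Fix $\alpha\ge0$ and small $h,k$. Suppose that a solution of \eqref{fd} satisfies the maximum norm bound in \eqref{m1}, with one constant $C$, for all $n\ge1$ and all sufficiently small $w_0\in\B$. Then $\alpha<\lambda_*$. Moreover, \eqref{mesh} holds with $\kappa$ replaced by $1+O(h+k)$.

\textup{(2)} Let $\theta=\frac12$, $\alpha=0$ and $w_d=0$. Then $k$ cannot be replaced by $o(k)$ in the maximum norm bound in \eqref{m1}.
\end{theorem}
\begin{proof}
In both parts, replace $w_0$ by $\varepsilon w_0$ in the supposed estimate. For fixed $h,k,n$, both solutions are $O(\varepsilon)$, so the nonlinear terms are $O(\varepsilon^2)$. Divide by $\varepsilon$ and let $\varepsilon\to0$. The same estimate then holds for the linear error $I_he^{-t_nA_0}w_0-r^nI_hw_0$.

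(1) Take $w_0\ge0$, not identically zero, that vanishes at all nodes. The discrete solution is zero. On the other hand, $e^{\lambda_*t}e^{-tA_0}w_0$ tends uniformly to a positive first eigenfunction. Hence $\alpha<\lambda_*$.

Next let $w_0\in S_h\subset\B$ be an eigenvector for $\lambda_{\max}$. Letting $n\to\infty$ gives $|r(\lambda_{\max})|\le e^{-\alpha k}$. For $\theta<\frac12$ this implies $(1-2\theta)k\lambda_{\max}\le2$. For $\theta=\frac12$ and $\alpha>0$ it implies $k\lambda_{\max}\le2\coth(\alpha k/2)$. Lemma \ref{Lspec} now gives the claim.

(2) Let $w_0$ be the affine function with $a(w_0,\chi)=\chi(0)$ for all $\chi\in H^1$. Then $I_hw_0=A^{-1}\mu_0$. Let $(\lambda_j,\varphi_j)$ be the eigenpairs of $A$, orthonormal for $\ip\cdot\cdot$. Let $Y^n$ be the value of $r^nI_hw_0$ at $x=0$. Choose $n$ even with $1\le t_n\le2$. For $\lambda_j\ge k^{-2}$ we have $r(\lambda_j)\le-(1-4k)$. So, for small $k$,
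\[
Y^n-2Y^{n+1}+Y^{n+2}=\sum_jr(\lambda_j)^n\big(1-r(\lambda_j)\big)^2\frac{\varphi_j(0)^2}{\lambda_j}\ge c\sum_{\lambda_j\ge k^{-2}}\frac{\varphi_j(0)^2}{\lambda_j}.
\]
For $1\le s\le h^{-2}$, take $\chi=(1-x/\ell)_+$, where $\ell$ is a node comparable to $s^{-1/2}$. This shows that
\[
\sum_j\frac{\varphi_j(0)^2}{\lambda_j+s}=\max_{0\ne\chi\in S_h}\frac{\chi(0)^2}{a(\chi,\chi)+s\ip\chi\chi}\ge cs^{-1/2}.
\]
Since $|\mu_0|_X\le C$, the terms with $\lambda_j<k^{-2}$ sum to at most $C/(ks)$. Take $s=L^2k^{-2}$ with $L$ large and fixed, and let $h\le k/L$. Then the second difference of $Y$ is at least $ck$. The second difference of the exact linear solution is $O(k^2)$. So the error is at least $ck$ at one of the three time levels, while $h^2=o(k)$.
\end{proof}

\begin{remark}
The linearization in part \textup{(1)} also applies to a stability bound such as \eqref{m0}. For $\theta=\frac12$ and fixed $k$, no positive decay rate is therefore uniform in $h$. In particular, the case $\theta=\frac12$, $\alpha>0$ of \cite[Lemma 3.4]{SK} requires a relation between $k$ and $h$ if its constant is to be independent of the final time.
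\end{remark}

We report no new computations, but the results apply to both test problems of \cite[Section 5]{SK}. In the first, $\nu=1$, $w_d=5$ and $w_0=5x(x-1)-5$. Here $w_0'(0)=-5$, while $g_0(w_0(0))<-25$. In the second, $\nu=0.1$, $w_d=3$ and $w_0=2\cos\pi x-3$. Here $w_0'(0)=0$, while $g_0(w_0(0))\ne0$. So neither solution is of class $C^{4,3}$ up to $t=0$.

Both data lie in $\B$, so Theorems \ref{main} and \ref{ctrl} give spatial order two. This agrees with the orders $2.00$ and $1.99$ reported for the state and the controllers of the first problem in \cite[Tables 1 and 3]{SK}. By Theorem \ref{low}, the order for that problem is exactly two. For the second problem, \eqref{lam} gives $\lambda_*>22.5$, whereas the rates allowed in \cite{SK,SK2} do not exceed $0.05$.

\medskip
\noindent\textbf{Concluding Remarks:} Under \eqref{mesh} and for small steps, the scheme \eqref{fd} is of second order in space on the whole time axis, for all gains and all data in $\B$. The reason is that its boundary residuals are point masses of size $h^2$, which the parabolic kernels smooth. The error decays at any prescribed rate below $\lambda_*$ that \eqref{mesh} permits. Our constants and step thresholds depend on the size of the data and on $\nu$, and we make no claim of uniformity as $\nu\to0$.

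\end{document}
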